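\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fhat}{\widehat F}
\newcommand{\Ghat}{\widehat G}
\newcommand{\Qhat}{\widehat Q}
\newcommand{\Uhat}{\widehat U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}

\title{Sharp Exponents for Rolling-Origin Conformal Prediction\\
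under Summable Physical Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study rolling-origin conformal prediction for one-step oracle scores
with bounded marginal densities and summable physical dependence
coefficients in $L^q$, $2\le q<\infty$. \citet{H2026} states that the
empirical distribution function of $m$ such scores converges at rate
$\sqrt{\log m/m}$. We show that the correct exponent is
$\rho=q/(2q+2)<1/2$. For every large $m$ we construct stationary scores
with uniform marginals whose empirical distribution error, Bahadur
remainder and coverage deficit are all at least of order $m^{-\rho}$.
Conversely, with no condition on how the coefficients are arranged, we
prove the bound $m^{-\rho}(\log m)^6$, plus a drift term, for the
Kolmogorov distance and for the absolute coverage error averaged over
$m$ consecutive origins. For stationary scores it holds at every origin.
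The proof uses a moment inequality for events that share innovations but
seldom occur together. For coefficients of order $k^{-b}$ with
$1/2<b<1+1/(2q)$, we find the exact order of the worst-case coverage
error at a single origin, without stationarity; for $b>1+1/(2q)$ the
root-$m$ bound is restored. Under summability and H\"older-$\beta$ drift,
$0<\beta\le1$, the minimax rate for estimating the current quantile on
the probability scale is $T^{-\beta\rho/(\beta+\rho)}$ up to logarithms,
which is slower than $T^{-\beta/(2\beta+1)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction \citep{VGS2005} turns past forecast errors into an
interval with a finite-sample coverage guarantee, provided the errors are
exchangeable. The errors of a time-series forecast are dependent and
their law moves, so one calibrates on the latest $m$ of them and accepts
approximate coverage. \citet{H2026} analyses this \emph{rolling-origin}
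scheme under strong mixing. He balances a noise term $m^{-1/2}$ against a
drift term $(m/T)^\beta$, obtaining the window $T^{2\beta/(2\beta+1)}$
and the rate $T^{-\beta/(2\beta+1)}$. To include nonlinear models that
may not mix, his Proposition~8 replaces mixing by the short-range
dependence condition $\sum_k\delta_q(k)<\infty$ of \citet{Wu2005}. It
asserts that the empirical distribution error and the Bahadur remainder
are then $O_p(\sqrt{\log m/m})$. The remark after it concludes that the
coverage rate changes by at most a factor $\sqrt{\log T}$.

The present paper shows that this extension is false and identifies the
exponent that replaces $1/2$. Physical dependence measures how far the
scores move, whereas coverage records on which side of a threshold they
fall. Moving only the scores within $\eta$ of the quantile, each by about
$\eta$, changes the distribution function by $\eta$ at an $L^q$ cost of
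only $\eta^{1+1/q}$. If the direction of the move is set by a normalised
sum of $m$ innovations, the move persists across the window and the
coefficients sum to about $\eta^{1+1/q}\sqrt m$. Summability therefore
permits an error of size $\eta=m^{-q/(2q+2)}$. We show that this error
survives in the marginal coverage and that, up to logarithms, no process
with summable coefficients has a larger empirical distribution error.

\paragraph{Relation to existing work.}
\citet{BP2025} bound the coverage loss of split conformal prediction for
stationary absolutely regular data. \citet{ZCW2026} give non-asymptotic
coverage bounds and inference for realised coverage under functional
dependence, also for stationary data. The empirical process and quantile
results of \citet{Wu2008} and \citet{ZhouWu2009} place conditions on the
conditional law given the past. Those conditions are absent from
Proposition~8, and our examples do not contradict these papers. Root-$m$
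theorems that need no conditional density, such as those of
\citet{BHS2009} and \citet{Dedecker2010}, ask for a polynomial rate of
decay that summability does not supply. The closest slow-rate result we
know is the upper bound of order $m^{-1/3}$, up to logarithms, of
\citet{BG2010}, which assumes a Poincar\'e or logarithmic Sobolev
inequality for the joint law. To our knowledge the sharp exponent under
summable physical dependence was not known.

We contribute:
(i) stationary examples that undercover by order $m^{-q/(2q+2)}$
(Theorem~\ref{thm:example});
(ii) an upper bound with the same exponent under summability
(Theorem~\ref{thm:main});
(iii) logarithm-free coverage bounds under polynomial decay, the
threshold $b=1+1/(2q)$ and the corrected window
(Theorem~\ref{thm:poly} and Corollary~\ref{cor:window}); and
(iv) a lower bound for every estimator of the current quantile
(Theorem~\ref{thm:minimax}).

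Approximating a score by a function of finitely many innovations is
standard in the framework of \citet{Wu2005}. The moment inequality behind
(ii) is related to the read-$k$ bounds of \citet{GLSS2015}. The idea of
counting only overlaps between events that actually occur appears in
upper-tail inequalities such as those of \citet{Warnke2017}. The variance
bound in (iii) combines a coupling argument of \citet{DP2005} with a
dyadic martingale decomposition in the manner of \citet{MW2000} and
\citet{PU2005}.

Section~\ref{sec:setup} recalls the method and defines the error
measures. Section~\ref{sec:theory} contains the results and
Section~\ref{sec:conclusion} the remaining questions. The two upper
bounds are completed in Appendices~\ref{app:sum} and~\ref{app:poly}.

\section{Rolling-origin conformal prediction}
\label{sec:setup}

\subsection{The base method}

Let $f_t^\star$ be an oracle forecast of $Y_{t+1}$, let
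$S_t:=\abs{Y_{t+1}-f^\star_t}$ be its score, and write $F_t$ for the
distribution function of $S_t$. Fix $p:=1-\alpha\in(0,1)$. At origin
$\tau\le T$, with window $m$, put
\[
  \Fhat_{\tau,m}(x):=\frac1m\sum_{j=1}^m\Ind{S_{\tau-j}\le x},
  \qquad
  \Qhat_{\tau,m}:=\inf\{x:\Fhat_{\tau,m}(x)\ge p\}.
\]
The rolling-origin interval is $f^\star_\tau\pm\Qhat_{\tau,m}$. It covers
$Y_{\tau+1}$ exactly when $S_\tau\le\Qhat_{\tau,m}$. Any non-negative
process arises as such a score: attach independent random signs to it and
forecast zero.

\subsection{Error measures}

The \emph{coverage error} of \citet{H2026} and its average over the last
$m$ origins are
\[
  \Delta_{\tau,m}:=\abs{\Prob(S_\tau\le\Qhat_{\tau,m})-p},
  \qquad
  \bar\Delta_{T,m}:=\frac1m\sum_{\tau=T-m+1}^{T}\Delta_{\tau,m}.
\]
We also use the \emph{Kolmogorov error} and the \emph{calibration error},
\[
  \cK_{T,m}:=\E\sup_x\abs{\Fhat_{T,m}(x)-F_T(x)},
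  \qquad
  \cE_{T,m}:=\E\abs{F_T(\Qhat_{T,m})-p}.
\]

\begin{remark}[Scope of the lower bounds]
A rule that returns the whole line with probability $p$, and the empty
set otherwise, has no coverage error. A lower bound for all rules
therefore needs another loss. Our lower bounds on coverage concern the
rolling-origin interval, and our lower bound for all rules concerns the
calibration error.
\end{remark}

\section{Main results}
\label{sec:theory}

\subsection{Assumptions}

Fix $2\le q<\infty$, $0<\beta\le1$, $L>0$, $\bar f\ge2$ and $D\ge2$.
Constants $c,C,m_0$ may depend on these, on $\alpha$, and on the exponent
$b$ below, but not on $m$, $T$ or the process. The first two conditions
concern only the marginal laws.

\begin{assumption}[H\"older drift]\label{ass:drift}
$\sup_x\abs{F_t(x)-F_s(x)}\le L(\abs{t-s}/T)^\beta$ for all
$0\le s,t\le T$.
\end{assumption}

\begin{assumption}[Bounded density]\label{ass:density}
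Each $F_t$ has a density bounded by $\bar f$ on the real line.
\end{assumption}

\citet{H2026} instead bounds the density above and below near the
quantile. All our examples satisfy both versions.

For the third condition, let
$S_t=g_t(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d.\ innovations,
where $g_t$ may depend on $T$. Let $S_t^{*(k)}$ be $S_t$ with
$\varepsilon_{t-k}$ replaced by an independent copy, and put
$\delta_q(k):=\sup_t\norm{S_t-S_t^{*(k)}}_q$.

\begin{assumption}[Physical dependence]\label{ass:dep}
Either
\textup{(a)} $\sum_{k\ge0}\delta_q(k)\le D$, or
\textup{(b)} $\delta_q(k)\le D(k+1)^{-b}$ for all $k\ge0$, where $b>1/2$.
\end{assumption}

Write $\cS$ for the class satisfying Assumptions~\ref{ass:drift},
\ref{ass:density} and~\ref{ass:dep}(a), and $\cP_b$ for the class with
\ref{ass:dep}(b) in place of \ref{ass:dep}(a). Condition (a) is the one
in Proposition~8 of \citet{H2026}. It allows large coefficients at
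arbitrarily distant lags. Define
\[
  \rho_b:=\Bigl(b-\frac12\Bigr)\frac{q}{q+1}.
\]
Thus $\rho_1=q/(2q+2)$, and $\rho_b<1/2$ exactly when $b<1+1/(2q)$.

The drift can be separated off at once. The variables $U_t:=F_t(S_t)$ are
uniform on $[0,1]$. Let $\Ghat_\tau$ and $\Uhat_\tau$ be the empirical
distribution function and empirical $p$-quantile of
$U_{\tau-m},\dots,U_{\tau-1}$, and put $d:=L(m/T)^\beta$. We use the
inequality of \citet{Burkholder1988}: for martingale differences $X_j$
and $r\ge2$,
\begin{equation}\label{eq:burk}
  \Bigl\|\sum_jX_j\Bigr\|_r
  \le(r-1)\Bigl\|\Bigl(\sum_jX_j^2\Bigr)^{1/2}\Bigr\|_r.
\end{equation}

\begin{lemma}[Reductions]\label{lem:red}
Let Assumptions~\ref{ass:drift} and~\ref{ass:density} hold and
$m\le\tau\le T$.

\textup{(a)} We have
$\sup_x\abs{\Fhat_{\tau,m}(x)-F_\tau(x)}
\le\sup_{0\le u\le1}\abs{\Ghat_\tau(u)-u}+d$ and
$\abs{F_\tau(\Qhat_{\tau,m})-\Uhat_\tau}\le d$. Moreover,
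\[
  \{U_\tau<\Uhat_\tau-d\}\subseteq\{S_\tau\le\Qhat_{\tau,m}\}
  \subseteq\{U_\tau\le\Uhat_\tau+d\}.
\]

\textup{(b)} For any set $J$ of lags,
$\norm{U_t-\E[U_t\mid\varepsilon_{t-k},k\in J]}_q
\le q\bar f\,(\sum_{k\notin J}\delta_q(k)^2)^{1/2}$.

\textup{(c)} Let $\Fhat$ be any empirical distribution function, with
$p$-quantile $\Qhat$, and let $\Psi$ be a continuous distribution
function. If $\sup_x\norm{\Fhat(x)-\Psi(x)}_2\le\sigma$, then
$\E\abs{\Psi(\Qhat)-p}\le3\sigma$.
\end{lemma}

\begin{proof}
(a) Within the window, $\abs{F_\tau(S_t)-U_t}\le d$. The claims follow
because $F_\tau$ is non-decreasing, and an order statistic moves by at
most $d$ when every entry does.

(b) Reveal the remaining innovations one at a time. The martingale
difference at lag $k$ is a conditional expectation of
$F_t(S_t)-F_t(S_t^{*(k)})$, so its $L^q$ norm is at most
$\bar f\delta_q(k)$. Apply \eqref{eq:burk} and the triangle inequality in
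$L^{q/2}$.

(c) If $\Psi(\Qhat)>p+w$, then $\Fhat(x)<p$ at a fixed point $x$ with
$\Psi(x)=p+w$. If $\Psi(\Qhat)<p-w$, then $\Fhat(x)\ge p$ at a fixed
point with $\Psi(x)=p-w$. Hence
$\Prob(\abs{\Psi(\Qhat)-p}>w)\le\min(1,2\sigma^2/w^2)$. Integrate over
$w$.
\end{proof}

\subsection{Failure of the Bahadur representation}

For uniform marginals the Bahadur remainder is
$R_{T,m}:=(\Qhat_{T,m}-p)+(\Fhat_{T,m}(p)-p)$. In the examples below it
is as large as the linear term, and both exceed $m^{-1/2}$ by a power of
$m$.

\begin{theorem}[Stationary examples]\label{thm:example}
Let $1/2<b<1+1/(2q)$. There are $c>0$ and $m_0$ such that the following
hold.

\textup{(a)} For every $m\ge m_0$ there is a strictly stationary process
in $\cP_b$, with uniform marginals on $[0,1]$, such that
\begin{gather}
  \Prob(S_T\le\Qhat_{T,m})\le p-c\,m^{-\rho_b},\label{eq:under}\\
  \Prob\Bigl(\min\bigl\{\abs{\Fhat_{T,m}(p)-p},\,\abs{\Qhat_{T,m}-p},\,
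  \abs{R_{T,m}}\bigr\}\ge c\,m^{-\rho_b}\Bigr)\ge c.\label{eq:bahadur}
\end{gather}
Its conditional density given the past lies in $[1/2,3/2]$ on $[0,1]$.
If $b\ge1$, the process also belongs to $\cS$.

\textup{(b)} For every positive sequence $\omega_m\to0$, a single such
process satisfies \eqref{eq:under} and \eqref{eq:bahadur} for infinitely
many $m$, with $\omega_m m^{-\rho_b}$ in place of $c\,m^{-\rho_b}$.
\end{theorem}

Part (b) with $b=1$ and $\omega_m=1/\log(m+1)$ contradicts both rate
assertions of Proposition~8 of \citet{H2026}, for a fixed process with no
drift.

\begin{proof}
\textit{Step 1: Construct the process.}
Take a finite or infinite list of integers $m_1<m_2<\cdots$ and weights
$\kappa_i>0$ with $\sum_i\kappa_i\le\kappa_*$. Here $\kappa_*\le1/2$ is a
small constant depending only on $q$. Put $\eta_i:=m_i^{-\rho_b}$ and
suppose $3\eta_1<\min(\alpha,p)$. Let
$\varepsilon_t=(X_t,\xi_{1,t},\xi_{2,t},\dots)$ have independent entries,
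with $X_t$ uniform on $[0,1]$ and $\xi_{i,t}$ standard normal. Define
\[
  Z_{i,t}:=\sin\Bigl(m_i^{-1/2}\sum_{k=0}^{m_i-1}\xi_{i,t-k}\Bigr),
  \qquad v(u):=(2-\abs{u+1})_+ .
\]
The tent $v$ is $1$-Lipschitz, takes values in $[0,2]$, vanishes outside
$[-3,1]$, and equals $1-u$ on $[-1,1]$. For $0\le x\le1$ set
\begin{equation}\label{eq:psi}
  \Psi_t(x):=x+\sum_i\kappa_i\eta_iZ_{i,t}\,
  v\Bigl(\frac{x-p}{\eta_i}\Bigr),
  \qquad S_t:=\Psi_t^{-1}(X_t).
\end{equation}
Each $\Psi_t$ is a distribution function on $[0,1]$ with density in
$[1/2,3/2]$. Given the normal variables, the $S_t$ are independent with
distribution functions $\Psi_t$. The process is stationary, and its
marginal is uniform because $\E Z_{i,t}=0$.

\textit{Step 2: Bound the dependence coefficients.}
Clearly $\delta_q(0)\le1$. For $k\ge1$, mark the coupled versions with a
star. Since $\Psi_t^*(S_t^*)=X_t=\Psi_t(S_t)$,
\[
  \abs{S_t-S_t^*}\le2\abs{\Psi^*_t(S_t)-\Psi_t(S_t)}
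  \le4\sum_i\kappa_i\eta_i\abs{Z_{i,t}-Z^*_{i,t}}\,
  \Ind{\abs{S_t-p}\le3\eta_i}.
\]
Given the normal variables and their copies, the $i$th indicator has mean
at most $9\eta_i$. Also
$\norm{Z_{i,t}-Z_{i,t}^*}_q\le C_qm_i^{-1/2}\Ind{k<m_i}$. As
$\eta_i^{1+1/q}=m_i^{1/2-b}$, we obtain
\begin{equation}\label{eq:delta}
  \delta_q(k)\le C_q\sum_{i:\,m_i>k}\kappa_i\,m_i^{-b}.
\end{equation}
For small $\kappa_*$ this gives $\delta_q(k)\le(k+1)^{-b}$, and also
$\sum_{k\ge1}\delta_q(k)\le1$ when $b\ge1$.

\textit{Step 3: Isolate one scale.}
Take $m=m_i$. Drop the index $i$ from $\kappa_i,\eta_i,Z_{i,t}$, and let
$\bar Z$ be the average of $Z_t$ over the window. Put
\[
  \Psi^\circ(x):=x+\kappa\eta\bar Z\,v\Bigl(\frac{x-p}{\eta}\Bigr),
  \qquad
  \theta:=\sqrt{m_{i-1}/m_i}+\eta_{i+1},
\]
reading $m_{i-1}=1$ for the first scale and $\eta_{i+1}=0$ for a last
one. Let $\bar\Psi$ be the window average of $\Psi_t$. For $j<i$ the
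window average of $Z_{j,t}$ has variance at most $2m_j/m$. The scales
$j>i$ together contribute at most $\eta_{i+1}$ to \eqref{eq:psi}. Hence
$\E\sup_x\abs{\bar\Psi(x)-\Psi^\circ(x)}\le2\theta$.

Given the normal variables, $\Fhat_{T,m}(x)$ has mean $\bar\Psi(x)$ and
variance at most $1/m$. Apply Lemma~\ref{lem:red}(c) conditionally, and
use that $\Psi^\circ$ has slope at least $1/2$. This gives
\begin{equation}\label{eq:approx}
  \E\abs{\Fhat_{T,m}(p)-p-\kappa\eta\bar Z}
  +\E\abs{\Qhat_{T,m}-Q^\circ}\le C\theta,
  \qquad
  Q^\circ:=p-\frac{\kappa\eta\bar Z}{1-\kappa\bar Z},
\end{equation}
since $Q^\circ\in[p-\eta,p+\eta]$ solves $\Psi^\circ(Q^\circ)=p$.

\textit{Step 4: Compute the coverage.}
The coverage equals $\E\Psi_T(\Qhat_{T,m})$, which is
$\E\Psi_T(Q^\circ)+O(\theta)$. For $j\ne i$, the variable $Z_{j,T}$ is
centred and independent of $Q^\circ$. Therefore
\[
  \E\Psi_T(Q^\circ)-p
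  =\kappa\eta\,\E\frac{Z_T-\bar Z}{1-\kappa\bar Z}
  =\kappa^2\eta\,\E\frac{(Z_T-\bar Z)\bar Z}{1-\kappa^2\bar Z^2},
\]
where the last step uses that $(Z_t)$ and $(-Z_t)$ have the same law. The
last expectation is within $3\kappa^2$ of $\E Z_T\bar Z-\E\bar Z^2$. For
$\abs{s-t}\le m$ we have $\E Z_sZ_t=h(\abs{s-t}/m)$, where
$h(u):=e^{-1}\sinh(1-u)$. As $m\to\infty$,
\[
  \E\bar Z^2-\E Z_T\bar Z\longrightarrow
  \chi:=\int_0^1(1-2u)h(u)\,du,
\]
and $\chi>0$ because $h$ is strictly decreasing. Take
$3\kappa_*^2\le\chi/4$. For large $m$ the coverage is then at most
$p-\chi\kappa^2\eta/2+C\theta$.

Next, $\E\bar Z^2$ has a positive limit and $\abs{\bar Z}\le1$. So
$\Prob(\abs{\bar Z}\ge c_1)\ge c_1$ for some absolute $c_1>0$ and all
large $m$. By \eqref{eq:approx}, the three quantities in
\eqref{eq:bahadur} are within $C\theta$ in $L^1$ of
\[
  \kappa\eta\abs{\bar Z},\qquad
  \frac{\kappa\eta\abs{\bar Z}}{1-\kappa\bar Z},\qquad
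  \frac{\kappa^2\eta\bar Z^2}{1-\kappa\bar Z}.
\]
Each of these is at least $c_1^2\kappa^2\eta/2$ on
$\{\abs{\bar Z}\ge c_1\}$. By Markov's inequality, both \eqref{eq:under}
and \eqref{eq:bahadur} hold with $c\kappa^2\eta$ in place of
$c\,m^{-\rho_b}$, once $m$ is large and $\theta/(\kappa^2\eta)$ is small.

\textit{Step 5: Choose the scales.}
For (a), use the single scale $m_1=m$ with $\kappa_1=\kappa_*$. Then
$\theta=m^{-1/2}=o(\eta)$, because $\rho_b<1/2$. For (b), take
$\kappa_i=2^{-i}\kappa_*$. Choose $m_i$ recursively, so large that
\[
  \sqrt{m_{i-1}/m_i}\le\kappa_i^2\eta_i/i,\qquad
  \omega_{m_i}\le\kappa_i^2/i,
\]
and, for $i\ge2$, $\eta_i\le\kappa_{i-1}^2\eta_{i-1}/i$. Step 4 applies
at $m=m_i$ for all large $i$.
\end{proof}

\subsection{Coverage-error bound under summability}

The examples use consecutive lags. Summability also allows the
influential lags to be scattered, and then blocks of consecutive scores
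need not be nearly independent. The next result shows that this freedom
costs at most a logarithmic factor. It is proved in
Appendix~\ref{app:sum}.

\begin{proposition}[Empirical process bound]\label{prop:emp}
Under Assumptions~\ref{ass:density} and~\ref{ass:dep}(a), take $n\ge2$
consecutive times and let
\[
  W:=\max_B\,\sup_{0\le x\le1}
  \Bigl|\sum_{t\in B}\bigl(\Ind{U_t\le x}-x\bigr)\Bigr|,
\]
where $B$ ranges over the subintervals of these times. Then
$\E W\le Cn^{1-\rho_1}(\log n)^6$.
\end{proposition}

\begin{theorem}[Error under summable dependence]\label{thm:main}
For every process in $\cS$ and $2\le m\le T/2$,
\begin{equation}\label{eq:main}
  \max\{\cK_{T,m},\,\cE_{T,m},\,\bar\Delta_{T,m}\}
  \le\underbrace{C\,m^{-q/(2q+2)}(\log m)^6}_{\text{(I) dependence}}
  +\underbrace{2L(m/T)^\beta}_{\text{(II) drift}}.
\end{equation}
If $(U_t)$ is strictly stationary, the same bound holds for
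$\Delta_{T,m}$.
\end{theorem}

The last case includes stationary scores multiplied by a deterministic
drifting scale.

\begin{proof}
Apply Proposition~\ref{prop:emp} to the times $T-2m+1,\dots,T$ and put
$w:=W/m$. For every $\tau\in\{T-m+1,\dots,T\}$ we have
$\sup_u\abs{\Ghat_\tau(u)-u}\le w$, and hence $\abs{\Uhat_\tau-p}\le w$.
By Lemma~\ref{lem:red}(a), $\cK_{T,m}$ and $\cE_{T,m}$ are at most
$\E w+d$.

By the same lemma, the coverage indicator at $\tau$ equals
$\Ind{U_\tau\le p}$ outside the event
$E_\tau:=\{\abs{U_\tau-p}\le\abs{\Uhat_\tau-p}+d\}$. Thus
$\Delta_{\tau,m}\le\Prob(E_\tau)$. On $E_\tau$, the variable $U_\tau$
lies in $[p-w-d,\,p+w+d]$. By the definition of $W$, the proportion of
the last $m$ times at which this happens is at most $2(w+d)+2w$. Hence
$m^{-1}\sum_\tau\Prob(E_\tau)\le4\E w+2d$. If $(U_t)$ is stationary,
$\Prob(E_\tau)$ does not depend on $\tau$.
\end{proof}

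\subsection{Polynomial dependence regimes}

A polynomial envelope removes both the logarithm and the averaging over
origins from the coverage bound. The class $\cP_1$ contains every process
in $\cS$ whose coefficients are non-increasing.

\begin{theorem}[Error under polynomial decay]\label{thm:poly}
Let $b>1/2$, $b\ne1+1/(2q)$, and put $\gamma:=\min(\rho_b,1/2)$. For
every process in $\cP_b$ and $2\le m\le T$,
\[
  \max\{\Delta_{T,m},\,\cE_{T,m}\}\le Cm^{-\gamma}+L(m/T)^\beta,
  \qquad
  \cK_{T,m}\le Cm^{-\gamma}\sqrt{\log m}+L(m/T)^\beta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Apart from drift, the empirical
process rate $\sqrt{\log m/m}$ is therefore valid when $b>1+1/(2q)$. By
Theorem~\ref{thm:example}, it can fail whenever $b<1+1/(2q)$.

\subsection{Optimal calibration window}

Both terms of the bound are attained, so their balance determines the
best window.

\begin{corollary}[Worst-case coverage error]\label{cor:window}
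Let $m_0\le m\le T/2$. If $1/2<b<1+1/(2q)$, then
\[
  \sup_{\cP_b}\Delta_{T,m}\asymp m^{-\rho_b}+(m/T)^\beta .
\]
Over $\cS$, the suprema of $\Delta_{T,m}$ and $\bar\Delta_{T,m}$ are both
at least $c\{m^{-\rho_1}+(m/T)^\beta\}$. For $\bar\Delta_{T,m}$ this
matches \eqref{eq:main} up to the logarithm.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:poly}. The
first term of each lower bound is Theorem~\ref{thm:example}(a), with
$b=1$ for $\cS$. For the second, put $c_0:=\min(\alpha,p,L)/4$ and let
the $S_t$ be independent and uniform on $[s_t,s_t+1]$, where
\[
  s_t:=c_0(m/T)^\beta\min\{1,(T-t)/(2m)\}.
\]
Since $\min(1,x)\le x^\beta$, this process lies in $\cS$ and in every
$\cP_b$.

Fix one of the last $m$ origins $\tau$, and let $\bar F$ be the average
of $F_t$ over its window. Then $F_\tau-\bar F\ge0$ everywhere, and
$F_\tau-\bar F\ge c_0(m/T)^\beta/4$ on $[c_0,1]$.
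Lemma~\ref{lem:red}(c) gives
$\E\abs{\bar F(\Qhat_{\tau,m})-p}\le3m^{-1/2}$. As $\bar F(c_0)\le c_0$
and $\bar F(1)\ge1-c_0$, it follows that $\Qhat_{\tau,m}\in[c_0,1]$ with
probability at least $1/2$ for large $m$. The coverage
$\E F_\tau(\Qhat_{\tau,m})$ is thus at least
$p+c_0(m/T)^\beta/8-3m^{-1/2}$. The last term is absorbed by the first
lower bound, whose exponent is below $1/2$.
\end{proof}

Write $\rho=\rho_b$ for $\cP_b$ with $b<1+1/(2q)$, and $\rho=\rho_1$ for
$\cS$. Minimising $m^{-\rho}+(m/T)^\beta$ gives
\begin{equation}\label{eq:window}
  m^\star\asymp T^{\beta/(\beta+\rho)},
  \qquad\text{with error of order }T^{-\beta\rho/(\beta+\rho)}.
\end{equation}
For example, take $q=3$ and $b=\beta=1$. The best window is $T^{8/11}$,
with worst-case error $T^{-3/11}$. The window $T^{2/3}$ has worst-case
error $T^{-1/4}$ rather than $T^{-1/3}$. Table~\ref{tab:regimes} collects
the regimes.

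\begin{table}[ht]
\centering
\caption{Coverage error under physical dependence, $0<\beta\le1$. The
window balances the stochastic term against $(m/T)^\beta$.}
\label{tab:regimes}
\medskip
\begin{tabular}{lccl}
\toprule
Dependence regime & Stochastic term & Window & Status\\
\midrule
$\sum_k\delta_q(k)\le D$ & $m^{-\rho_1}$ & $T^{\beta/(\beta+\rho_1)}$
 & sharp for $\bar\Delta$, up to logarithms\\
$1/2<b<1+1/(2q)$ & $m^{-\rho_b}$ & $T^{\beta/(\beta+\rho_b)}$
 & sharp for $\Delta$\\
$b>1+1/(2q)$ & $m^{-1/2}$ & $T^{2\beta/(2\beta+1)}$
 & upper bound for $\Delta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Minimax lower bound}

Weights, gaps and data-driven windows cannot improve the exponent in
\eqref{eq:window} for the calibration error. The reason is that a slow
random displacement of the scores cannot be told apart from drift. For a
class $\mathcal C$ define
\[
  R_T^\star(\mathcal C):=\inf_{\Qhat}\sup_{\mathcal C}
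  \E\abs{F_T(\Qhat)-p},
\]
where the infimum is over all, possibly randomised, functions of
$(S_t)_{t<T}$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For large $T$ and $1/2<b<1+1/(2q)$,
\[
  R_T^\star(\cP_b)\asymp T^{-\beta\rho_b/(\beta+\rho_b)},
  \qquad
  c\le T^{\beta\rho_1/(\beta+\rho_1)}R_T^\star(\cS)\le C(\log T)^6 .
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:poly}
at the window \eqref{eq:window}. For the lower bounds we use Le Cam's
two-point method \citep{Tsybakov2009}, taking $b=1$ for $\cS$.

\textit{Step 1: Construct hypotheses.}
Put $n:=\lceil T^{\beta/(\beta+\rho_b)}\rceil$ and $\eta:=n^{-\rho_b}$,
so that $\eta\le(n/T)^\beta$. Use innovations $(X_t,\xi_t)$ with
independent uniform and standard normal entries. With $\Phi$ the standard
normal distribution function, let
\[
  Z:=2\Phi\Bigl(n^{-1/2}\sum_{s=T-2n+1}^{T-n}\xi_s\Bigr)-1,
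\]
which is uniform on $[-1,1]$. Let $\kappa\le\min(1/3,L)$ be a small
constant and $\phi_t:=(1-(T-t)/n)_+$. Under $P_\pm$ put
$S_t:=(\Psi_t^\pm)^{-1}(X_t)$, where
\[
  \Psi_t^\pm(x):=x+\kappa\eta\,\phi_t\,(Z\pm\tfrac12)\,
  v\Bigl(\frac{x-p}{\eta}\Bigr),\qquad 0\le x\le1 .
\]

\textit{Step 2: Verify membership.}
The marginals are
$F_t^\pm(x)=x\pm\frac12\kappa\eta\phi_tv((x-p)/\eta)$. Their densities
lie in $[1/2,3/2]$, and
\[
  \sup_x\abs{F_t^\pm(x)-F_s^\pm(x)}
  \le\kappa\eta\min(1,\abs{t-s}/n)\le L(\abs{t-s}/T)^\beta .
\]
The variable $Z$ enters only for $t>T-n$, through lags between $1$ and
$2n-1$. The argument for \eqref{eq:delta} gives
$\delta_q(k)\le C_q\kappa n^{-b}\Ind{k<2n}$ for $k\ge1$. For small
$\kappa$ both processes lie in $\cP_b$, and also in $\cS$ when $b=1$.

\textit{Step 3: Bound the distance between the laws.}
The two laws of the data are mixtures of the same kernel over $Z+1/2$ and
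$Z-1/2$. Their total variation distance is therefore at most $1/2$.

\textit{Step 4: Separate the losses.}
If $\abs{y-p}\le\eta/2$, then $F_T^+(y)-F_T^-(y)\ge\kappa\eta/2$.
Otherwise $\abs{F_T^+(y)+F_T^-(y)-2p}\ge\eta$. In either case
$\abs{F_T^+(y)-p}+\abs{F_T^-(y)-p}\ge\kappa\eta/2$. By Step 3, the two
risks of any $\Qhat$ sum to at least $\kappa\eta/4$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Summable physical dependence gives the root-$m$ rate for sample means,
but a bounded marginal density does not transfer that rate to quantiles.
The sharp exponent is $q/(2q+2)$. It governs the empirical distribution
function and the undercoverage of the rolling-origin interval, and under
drift it calls for a longer window. For coefficients of order $k^{-b}$,
the root-$m$ coverage bound holds above $b=1+1/(2q)$ and fails below it.

Three points are not settled here. We do not know whether any logarithm
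is needed in Theorem~\ref{thm:main}. We have not proved the matching
single-origin coverage bound when the coefficients are merely summable
and $(U_t)$ is non-stationary. Finally, we have not determined the exact
order of the coverage error for $b\ge1+1/(2q)$.

\appendix

\section{Proof of Proposition~\ref{prop:emp}}
\label{app:sum}

\subsection{Overview}

We approximate each score using its $a$ most influential innovations and
count the scores that cross a threshold when $a$ is doubled. One
innovation enters up to $2a$ crossing events, and charging it for all of
them loses a power of $n$. Step 1 charges it only for the events that
occur. These involve scores close to the threshold, whose number is
controlled by the empirical process we are trying to bound. The resulting
inequality is solved in Step 3.

Label the times $1,\dots,n$. Put $\ell:=\log(2n)$, and let $F$ be the
uniform distribution function on the real line.

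\subsection{Step 1: A moment inequality}

\begin{lemma}[Events that seldom occur together]\label{lem:sparse}
Let $(\varepsilon_j)$ be finitely many independent variables. Let
$(E_t)$ be at most $n$ events, with $E_t$ determined by
$(\varepsilon_j)_{j\in I_t}$ for a fixed set $I_t$. Put
\[
  N:=\sum_t\mathbf 1_{E_t},\qquad \mu:=\E N,\qquad
  K:=1+\max_j\sum_{t:\,j\in I_t}\mathbf 1_{E_t}.
\]
Then, for $r\ge2$,
\[
  \norm{N-\mu}_r\le4r\sqrt{\ell(\mu+1)\norm K_r}+8r^2\ell\,\norm K_r .
\]
\end{lemma}

\begin{proof}
Number the variables $1,2,\dots$ and let $\mathcal G_j$ be generated by
the first $j$ of them. Put
\[
  M_{t,j}:=\Prob(E_t\mid\mathcal G_j)+\frac1n,\qquad
  d_{t,j}:=M_{t,j}-M_{t,j-1},\qquad
  \mathcal I:=\sum_{t,j}\frac{d_{t,j}^2}{\max(M_{t,j},M_{t,j-1})}.
\]
By independence, $d_{t,j}=0$ unless $j\in I_t$. Let
$K^*:=\max_{j\ge0}\E[K\mid\mathcal G_j]$. For each $j$,
\[
  \sum_{t:\,j\in I_t}\max(M_{t,j},M_{t,j-1})
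  \le\E[K\mid\mathcal G_j]+\E[K\mid\mathcal G_{j-1}]\le2K^*,
\]
and Doob's inequality gives $\norm{K^*}_r\le2\norm K_r$.

Let $h_{t,j}\in[-1,1]$ be $\mathcal G_{j-1}$-measurable. By
Cauchy--Schwarz in $t$, we have
$\sum_j(\sum_th_{t,j}d_{t,j})^2\le2K^*\mathcal I$. Inequality
\eqref{eq:burk} and a second use of Cauchy--Schwarz give
\begin{equation}\label{eq:transform}
  \Bigl\|\sum_{t,j}h_{t,j}d_{t,j}\Bigr\|_r
  \le2r\sqrt{\norm K_r\norm{\mathcal I}_r}.
\end{equation}

To bound $\mathcal I$, use the entropy potential
$\varphi(x):=x\log(x/2)-x$ on $[1/n,2]$. On this interval
$\abs{\varphi'}\le\ell$, $\varphi''(x)=1/x$ and
$-2\ell x\le\varphi(x)\le0$. Taylor's formula gives
\[
  \frac{d_{t,j}^2}{2\max(M_{t,j},M_{t,j-1})}
  \le\varphi(M_{t,j})-\varphi(M_{t,j-1})-\varphi'(M_{t,j-1})\,d_{t,j}.
\]
Sum over $t$ and $j$. The first two terms telescope to at most
$2\ell\sum_tM_{t,0}\le2\ell(\mu+1)$. Apply \eqref{eq:transform} to the
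third, with $h_{t,j}=\varphi'(M_{t,j-1})/\ell$. Then
\[
  \norm{\mathcal I}_r
  \le4\ell(\mu+1)+4r\ell\sqrt{\norm K_r\norm{\mathcal I}_r}.
\]
Since $\mathcal I$ is bounded, this implies
$\norm{\mathcal I}_r^{1/2}\le2\sqrt{\ell(\mu+1)}+4r\ell\norm K_r^{1/2}$.
Substitute into \eqref{eq:transform} with $h_{t,j}=1$.
\end{proof}

\subsection{Step 2: Approximation and truncation}

Let $A$ be the least power of two with $A\ge n$, and let $a$ range over
the powers of two up to $A$. Choose nested sets $J_a$ of $a$ lags
carrying the $a$ largest coefficients. Outside $J_a$ we have
$\delta_q(k)\le D/a$, so $\sum_{k\notin J_a}\delta_q(k)^2\le D^2/a$. By
Lemma~\ref{lem:red}(b),
\[
  U_t^a:=\E[U_t\mid\varepsilon_{t-k},\,k\in J_a]
  \quad\text{satisfies}\quad
  \norm{U_t-U_t^a}_q\le Ca^{-1/2}.
\]

For $\lambda\ge1$, put $V_t^1:=U_t^1$. Let $V_t^{2a}-V_t^a$ be
$U_t^{2a}-U_t^a$ clipped to $[-\lambda/\sqrt a,\lambda/\sqrt a]$, and put
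$V_t:=V_t^A$. Then $V_t^a$ depends only on the lags in $J_a$.

Call $t$ \emph{bad} if some increment is changed by clipping, or if
$\abs{U_t-U_t^A}>\lambda/\sqrt A$. By Markov's inequality this has
probability at most $C_1\ell\lambda^{-q}$, with $C_1\ge1$. Choose
\begin{equation}\label{eq:lambda}
  \lambda:=(C_1\ell\sqrt A)^{1/(q+1)},
  \qquad\text{so that}\qquad
  \Prob(t\text{ is bad})\le\lambda/\sqrt A .
\end{equation}
If $t$ is not bad, then $\abs{U_t-V_t}\le\lambda/\sqrt A$. Summing the
clipped increments, and then using that $U_t$ is uniform, we get
\begin{equation}\label{eq:close}
  \abs{V_t-V_t^a}\le\frac{4\lambda}{\sqrt a}\quad\text{always},
  \qquad
  \sup_x\abs{\Prob(V_t^a\le x)-F(x)}\le\frac{6\lambda}{\sqrt a}.
\end{equation}

\subsection{Step 3: A self-bounding inequality}

Set $r:=2\ell$. The $L^r$ norm of a maximum of $O(n^3)$ non-negative
variables is then at most a constant times the largest of their norms.
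Let $H\ge1$ be the least constant such that
\begin{equation}\label{eq:H}
  \Bigl\|\sum_{t\in B}\bigl(\Ind{V_t\le x}-F(x)\bigr)\Bigr\|_r
  \le H\lambda\sqrt{\abs B}
\end{equation}
for every real $x$ and \emph{every subset} $B$ of $\{1,\dots,n\}$.
Trivially $H\le\sqrt n$. We show that $H\le C\ell^5$.

Fix $B$, put $s:=\abs B$, and let $R\ge2$ be chosen below. If $s\le R^2$,
the left side of \eqref{eq:H} is at most $R\sqrt s$. Otherwise let $a_*$
be the power of two in $(s/(2R^2),\,s/R^2]$. Write
$N^a(y):=\sum_{t\in B}\Ind{V_t^a\le y}$. By \eqref{eq:close}, the count
$\sum_{t\in B}\Ind{V_t\le x}$ lies between
$N^{a_*}(x-4\lambda/\sqrt{a_*})$ and $N^{a_*}(x+4\lambda/\sqrt{a_*})$.
The left side of \eqref{eq:H} is therefore at most
\begin{equation}\label{eq:sandwich}
  \frac{10s\lambda}{\sqrt{a_*}}
  +2\sup_y\norm{N^{a_*}(y)-\E N^{a_*}(y)}_r .
\end{equation}

Fix $y$ and expand $N^{a_*}=N^1+\sum_{a<a_*}(N^{2a}-N^a)$. The variables
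$V_t^1$ are independent, so $\norm{N^1-\E N^1}_r\le r\sqrt s$ by
\eqref{eq:burk}. Each $N^{2a}-N^a$ is the difference between the counts
of two families of crossing events,
\[
  \{V_t^{2a}\le y<V_t^a\}\quad\text{and}\quad\{V_t^a\le y<V_t^{2a}\},
  \qquad t\in B .
\]
We apply Lemma~\ref{lem:sparse} to each family, with
$I_t=\{t-k:k\in J_{2a}\}$.

\textit{The mean.}
Each event confines $V_t^a$ to an interval of length $\lambda/\sqrt a$.
By \eqref{eq:close}, $\mu+1\le14s\lambda/\sqrt a$.

\textit{The overlap.}
Each event implies
$V_t\in(y-5\lambda/\sqrt a,\;y+5\lambda/\sqrt a]$. For a given innovation
$j$, the set $B_j:=\{t\in B:j\in I_t\}$ has at most $2a$ elements. Apply
\eqref{eq:H} to $B_j$ at the two ends of this interval. The number of
$t\in B_j$ whose event occurs then has $L^r$ norm at most
$20\lambda\sqrt a+2H\lambda\sqrt{2a}$. At most $2n^2$ innovations are
involved, so $\norm K_r\le CH\lambda\sqrt a$.

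\textit{Solving for $H$.}
By Lemma~\ref{lem:sparse}, each centred count has $L^r$ norm at most
\[
  C\ell^{3/2}\lambda\sqrt{Hs}+C\ell^3H\lambda\sqrt a .
\]
Sum over the $O(\ell)$ values $a<a_*$, insert the result in
\eqref{eq:sandwich}, and divide by $\lambda\sqrt s$. Since $B$ and $x$
were arbitrary,
\[
  H\le15R+C\ell^{5/2}\sqrt H+C_2\ell^3H/R,
\]
where $C$ and $C_2\ge1$ do not depend on $R$. Taking $R=2C_2\ell^3$ gives
$H\le C\ell^5$.

\subsection{Step 4: Assembly}

Restricting $x$ to the grid $\{0,1/n,\dots,1\}$ changes $W$ by at most
$1$. If $t$ is not bad, then $\Ind{U_t\le x}$ lies between
$\Ind{V_t\le x-\lambda/\sqrt A}$ and $\Ind{V_t\le x+\lambda/\sqrt A}$.
Hence
\[
  W\le1+\#\{\text{bad }t\}+\frac{n\lambda}{\sqrt A}
  +\max_{B,y}\Bigl|\sum_{t\in B}\bigl(\Ind{V_t\le y}-F(y)\bigr)\Bigr|,
\]
where the maximum is over the $O(n^3)$ pairs of a subinterval and a
shifted grid point. By \eqref{eq:lambda} and \eqref{eq:H},
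\[
  \E W\le CH\lambda\sqrt n\le C\ell^{6}\,n^{1/2+1/(2q+2)}
  =C\ell^6n^{1-\rho_1}.
\]
This proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

Let $\cF_t:=\sigma(\varepsilon_s:s\le t)$. Throughout, $a$ denotes a
power of two and $x\in[0,1]$.

\subsection{Step 1: Conditional distribution functions}

Put $\zeta_{t,a}:=\sup_x\abs{\Prob(U_t\le x\mid\cF_{t-a})-x}$. Let $U_t'$
be $U_t$ with all innovations at lags $k\ge a$ replaced by independent
copies. It is uniform and independent of $\cF_{t-a}$. By
Lemma~\ref{lem:red}(b), $\norm{U_t-U_t'}_q\le Ca^{1/2-b}$.

Let $\Gamma:=\E[\abs{U_t-U_t'}^q\mid\cF_{t-a}]$. The conditional Markov
inequality gives $\zeta_{t,a}\le w+w^{-q}\Gamma$ for every rational
$w>0$. Hence $\zeta_{t,a}\le2\Gamma^{1/(q+1)}$. Since $q+1\ge3$,
\begin{equation}\label{eq:zeta}
  \norm{\zeta_{t,a}}_3\le\norm{\zeta_{t,a}}_{q+1}\le Ca^{-\rho_b}.
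\end{equation}

\subsection{Step 2: Variance bound}

Let $B$ consist of $n$ consecutive times, and let $A$ be the least power
of two with $A\ge n$. With $P_{t,a}:=\Prob(U_t\le x\mid\cF_{t-a})$,
\[
  \Ind{U_t\le x}-x
  =\bigl(\Ind{U_t\le x}-P_{t,1}\bigr)
  +\sum_{a<A}(P_{t,a}-P_{t,2a})+(P_{t,A}-x).
\]
The first terms are martingale differences bounded by $1$. The terms
$P_{t,a}-P_{t,2a}$ are martingale differences along each residue class of
$t$ modulo $a$, and they are bounded by $\zeta_{t,a}+\zeta_{t,2a}$. The
last term is bounded by $\zeta_{t,A}$. By \eqref{eq:zeta}, and because
$\rho_b\ne1/2$,
\begin{equation}\label{eq:var}
  \Bigl\|\sum_{t\in B}\bigl(\Ind{U_t\le x}-x\bigr)\Bigr\|_2
  \le\sqrt n+C\sum_{a<A}\sqrt{na}\,a^{-\rho_b}+Cn^{1-\rho_b}
  \le Cn^{1-\gamma}.
\end{equation}
Parts (a) and (c) of Lemma~\ref{lem:red} give the bound on $\cE_{T,m}$.

For $\cK_{T,m}$, regard each term of the decomposition as a vector
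indexed by $x\in\{0,1/m,\dots,1\}$. With $r=2\log(2m)$, the $\ell^r$ norm
$\abs{\cdot}_r$ of such a vector is within a constant factor of its
maximum norm. Vector martingale differences satisfy
$\E\abs{\sum_jX_j}_r^2\le(r-1)\sum_j\E\abs{X_j}_r^2$ for $r\ge2$
\citep{Pinelis1994}. The bounds on the terms are uniform in $x$, so
\eqref{eq:var} with $n=m$ holds for the maximum over the grid, with an
extra factor $C\sqrt{\log m}$. Passing from the grid to $[0,1]$ changes
$\sup_u\abs{\Ghat_T(u)-u}$ by at most $1/m$. Lemma~\ref{lem:red}(a)
completes the bound.

\subsection{Step 3: Dependence between the test score and the window}

The bound on $\cE_{T,m}$ does not by itself control coverage, because
$U_T$ depends on $\Uhat_T$. Fix $x$ and an interval $I$ of length
$w\ge m^{-\gamma}$. Write $\Ghat_T(x)-x=\sum_{a\le m}\Xi_a$, where
$\Xi_a$ collects the times $T-j$ with $a\le j<2a$ and $j\le m$. Then
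$\Xi_a$ is $\cF_{T-a}$-measurable. By \eqref{eq:var} and \eqref{eq:zeta},
\[
  \norm{\Xi_a}_2\le Cm^{-\gamma}(a/m)^{1-\gamma},
  \qquad
  \norm{\Prob(U_T\in I\mid\cF_{T-a})}_3
  \le w+Ca^{-\gamma}\le Cw(m/a)^\gamma .
\]
Condition on $\cF_{T-a}$ and apply H\"older's inequality with exponents
$3/2$ and $3$. This gives
\[
  \norm{\Xi_a\Ind{U_T\in I}}_{4/3}
  \le Cm^{-\gamma}w^{3/4}(a/m)^{1-7\gamma/4}.
\]
As $1-7\gamma/4\ge1/8$, the sum over $a$ is at most
$Cm^{-\gamma}w^{3/4}$. By Markov's inequality,
\begin{equation}\label{eq:joint}
  \Prob\bigl(U_T\in I,\ \abs{\Ghat_T(x)-x}\ge w\bigr)
  \le Cw\,(m^{-\gamma}/w)^{4/3}.
\end{equation}

Let $w_i:=2^im^{-\gamma}$ for $i\ge0$. Suppose $U_T\le\Uhat_T+d$ and
$U_T\in(p+d+w_i,\,p+d+2w_i]$. Then $\Uhat_T>p+w_i$, so
$\Ghat_T(p+w_i)<p$. By \eqref{eq:joint} with $x=p+w_i$, this event has
probability at most $C2^{-i/3}m^{-\gamma}$; it is empty if $p+w_i>1$.
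Summing over $i$,
\[
  \Prob(U_T\le\Uhat_T+d)\le p+d+Cm^{-\gamma}.
\]
Similarly, $U_T\ge\Uhat_T-d$ and $U_T\in[p-d-2w_i,\,p-d-w_i)$ together
imply $\Ghat_T(p-w_i)\ge p$. Hence
$\Prob(U_T\ge\Uhat_T-d)\le1-p+d+Cm^{-\gamma}$. By
Lemma~\ref{lem:red}(a), $\Delta_{T,m}\le Cm^{-\gamma}+d$. \qed

\end{document}
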